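# A Sharp Limit for Single-bit Coordination with Local Counters in Random Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SBC-PE dynamics of Kiremitci, Donmez and Sayin, agents explore uniformly, signal satisfaction with one random bit, and commit to the local action most often endorsed by everyone. We determine how well this scheme can perform in random games with $n\to\infty$ agents and a fixed number of actions each. Utilities are i.i.d. with a density on $[0,1]$ bounded above and away from zero, and a positive utility threshold leaves exponentially many joint actions feasible. Consider all memoryless, time-invariant message rules that respect the threshold, and let $A$ be the set of joint actions. The best probability of settling on the optimum within $|A|^\kappa$ stages tends to zero when $\kappa$ is at most an explicit constant $\kappa_c$. For larger $\kappa$, it tends to $\sin(\pi\alpha)/(\pi\alpha)$, where $\alpha=(\kappa_c-1)/(\kappa-1)$. SBC-PE approaches this limit with a constant parameter, although its existing guarantee calls for $e^{\Omega(n^2)}$ stages on these games. We also construct a variant with two exploration passes whose success probability tends to one for every $\kappa>\kappa_c$.

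**Keywords:** single-bit communication, lower bounds, random games, random energy model

## 1. Introduction

Agents who see only their own payoffs can maximize social welfare with very little communication. Payoff-based rules achieve this asymptotically under interdependence or connectivity conditions [2, 3]. Kiremitci, Donmez and Sayin [1] obtained a finite-time guarantee with SBC-PE. There, an agent with tolerable utility $u$ signals satisfaction with probability $\epsilon^{1-u}$, and each agent counts how often its own actions receive unanimous approval. Their experiments on random games show that a large $\epsilon$ selects the wrong outcome, while a small $\epsilon$ prolongs exploration. We ask where this trade-off lies and whether a better message rule could remove it.

The guarantee in [1] requires $\epsilon<M^{-1/\Delta_1}$, where $M$ counts the feasible joint actions and $\Delta_1$ is the gap between the two best. The extensions to stochastic games [4] and dynamic networks [5] keep both the counters and a condition of this form. In a random game with $n$ agents, $M$ is exponential in $n$ and $\Delta_1$ has constant order. The condition then forces $e^{\Omega(n^2)}$ stages of exploration, although there are only $e^{O(n)}$ joint actions. We know of no published lower bound over message rules for these dynamics.

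We find the exact trade-off as $n\to\infty$ for i.i.d. utilities satisfying Assumption 1 below. We keep uniform exploration and the local counters. Each agent may replace $\epsilon^{1-u}$ by any fixed function of its current utility that vanishes at and below the threshold. The best probability of settling on the optimum within $|A|^\kappa$ stages converges to zero for $\kappa\le\kappa_c$, and otherwise to
$$
\frac{\sin\pi\alpha}{\pi\alpha},\qquad \alpha=\frac{\kappa_c-1}{\kappa-1}.
$$
The exponential rule of [1] is asymptotically optimal in this class. The limit is unchanged if we accept any feasible outcome whose welfare is within $o(n)$ of the optimum. For two actions, uniform utilities and the threshold $0.2$ used in [1], we get $\kappa_c\approx2.33$, and a limiting probability of $0.99$ requires $\kappa\approx18$.

The obstruction is that the optimum must collect a *majority* of the endorsements before all local counters agree on it. Being the most endorsed joint action is not enough. A small change to the exploration removes this obstruction: each agent explores once more, drawing its actions in proportion to its counters. On the same games, the success probability then tends to one for every $\kappa>\kappa_c$.

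Several ingredients are known. Quattropani and Scarsini [6] found the first-order value of the unconstrained optimum in random binary games. The top welfare values behave as in Derrida's random energy model [7–9], and our Lemma 1 is the standard argument for that model. The ratio $\sin(\pi\alpha)/(\pi\alpha)$ is the known probability that the largest Poisson–Dirichlet weight exceeds $1/2$ [10, 11]. Maximizing the marginals of a Gibbs measure is called finite-temperature decoding in coding theory [12, 13], and resampling from empirical marginals is the basic step of estimation-of-distribution algorithms [14]. Our main contributions are the converse over all message rules in the class, which may be discontinuous or non-monotone, and the proof that one resampling step suffices.

Sections 2 and 3 define the games and the algorithms. Section 4 contains the statements and proofs, Section 5 evaluates the constants, and Section 6 discusses their scope.

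## 2. Problem Formulation

There are $n$ agents, each with action set $A_i=\{1,\dots,m\}$, where $m\ge2$ is fixed. Write $A=\prod_iA_i$ and $L=|A|=m^n$. We call a joint action a *profile*. Profile $a$ has utility vector $u(a)=(u_i(a))_{i=1}^n$. With unit weights and a common threshold $\lambda$, the welfare and the feasible set are
$$
W(a)=\sum_{i=1}^n u_i(a),\qquad A_\lambda=\{a\in A: u_i(a)>\lambda\ \text{ for all } i\}.
$$
The $nL$ utilities are drawn independently from a law $\mu$ on $[0,1]$ before play begins, and they stay fixed. The agents seek the maximizer $a^*$ of $W$ over $A_\lambda$. An empty $A_\lambda$ counts as a failure. Probabilities refer to both the game and the play, and logarithms are natural.

## 3. Algorithm

A *message rule* is a tuple $f=(f_1,\dots,f_n)$ of Borel functions $f_i:[0,1]\to[0,1]$ that vanish on $[0,\lambda]$. It may depend on $n$, $\mu$ and the time budget. It does not depend on the stage or on the realized game.

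> **Algorithm 1** (one pass, for agent $i$)
>
> 1. Set $c_i(a_i)=0$ for all $a_i\in A_i$.
> 2. At each stage $t=1,\dots,K$, play a uniformly random $a_i^t$ and broadcast $1$ with probability $f_i(u_i(a^t))$, using fresh private randomness. If all agents broadcast $1$, increase $c_i(a_i^t)$ by one.
> 3. Commit to the maximizer of $c_i$, breaking ties toward the smallest action.

SBC-PE is the case $f_i(v)=\epsilon^{1-v}\,\mathbb I_{\{v>\lambda\}}$. Our variant uses the same messages and one extra probability vector per agent.

> **Algorithm 2** (two passes, for agent $i$)
>
> 1. Run steps 1 and 2 of SBC-PE.
> 2. Normalize $c_i$ to a distribution $\psi_i$, taking it to be uniform if $c_i\equiv0$.
> 3. Run SBC-PE again with fresh counters, drawing actions from $\psi_i$, and commit as before.

A profile is *endorsed* at a stage if it is played and all agents broadcast $1$. Under uniform exploration, this has probability
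$$
\theta(a)=\frac{F(u(a))}{L},\qquad F(x):=\prod_{i=1}^n f_i(x_i).
$$
Let $C^t(a)$ count the endorsements of $a$ in the first $t$ stages. Let $\bar a^t$ be the profile to which Algorithm 1 would commit after $t$ stages. Its *settling time* is
$$
\tau=\inf\{K:\ \bar a^t=a^*\text{ for all }t\ge K\}.
$$

Given scores $S:A\to[0,\infty)$, call $a$ a *plurality profile* of $S$ if, for every $i$, the action $a_i$ maximizes the marginal $S_i(g)=\sum_{b:\,b_i=g}S(b)$. Thus $\bar a^t$ is a plurality profile of $C^t$. By the strong law of large numbers, a profile that equals $\bar a^t$ for infinitely many $t$ is almost surely a plurality profile of $\theta$.

## 4. Results

The following conditions hold throughout, with $\mu$ and $\lambda$ independent of $n$.

**Assumption 1.**

*(i) The law $\mu$ has a density $p$ with $0<p_0\le p\le p_1<\infty$ on $[0,1]$.*

*(ii) We have $\lambda>0$, and $h:=\mu((\lambda,1])$ satisfies $mh>1$.*

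The expected number of feasible profiles is $(mh)^n$. They are therefore exponentially many, but form a vanishing fraction of $A$ because $h<1$. We write *w.h.p.* for a probability that tends to one as $n\to\infty$, at a rate independent of the message rule and of the deterministic exploration length.

Restrict $\mu$ to $(\lambda,1]$, tilt it by $e^{\beta v}$, and normalize. As $\beta$ runs from $0$ to $\infty$, the relative entropy of this law with respect to $\mu$ increases strictly and continuously from $\log(1/h)<\log m$ to $\infty$. Let $\beta_c>0$ be the value at which it equals $\log m$. Let $\nu$ be the corresponding law and $\omega<1$ its mean. Then
$$
q(v):=\frac{d\nu}{d\mu}(v)=m\,e^{\beta_c(v-\omega)}\quad\text{for }v\in(\lambda,1].
$$
Consequently,
$$
L\,\mu^n(dx)=e^{-\beta_c(\sum_i x_i-n\omega)}\,\nu^n(dx)\quad\text{on }(\lambda,1]^n. \tag{1}
$$
Define
$$
\kappa_c=1+\frac{\beta_c(1-\omega)}{\log m},\qquad
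\Phi(\alpha)=\begin{cases}\dfrac{\sin\pi\alpha}{\pi\alpha},&0<\alpha<1,\\[4pt] 0,&\alpha\ge1.\end{cases}
$$

Lemma 1 will show that $W(a^*)/n\to\omega$ in probability. We accordingly define the near-optimal set and its settling time by
$$
G_\delta=\{a\in A_\lambda: W(a)\ge n(\omega-\delta)\},\qquad
\tau_\delta=\inf\{K:\bar a^t\in G_\delta\text{ for all }t\ge K\}.
$$
By (1), every Borel set $B$ satisfies
$$
\mathrm E\,\big|\{a\in G_\delta: u(a)\in B\}\big|\le e^{\beta_c\delta n}\,\nu^n(B). \tag{2}
$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and set
$$
\Sigma_k(\alpha)=\sum_{j=2}^k(\Gamma_1/\Gamma_j)^{1/\alpha},\qquad \Sigma(\alpha)=\lim_{k\to\infty}\Sigma_k(\alpha).
$$
We use the known identity [10, 11]
$$
P(\Sigma(\alpha)<1)=P(\Sigma(\alpha)\le1)=\Phi(\alpha). \tag{3}
$$
For completeness, here is a derivation. If $\alpha\ge1$, the series diverges because $\Gamma_j/j\to1$. If $\alpha<1$, the sum $\Xi=\sum_j\Gamma_j^{-1/\alpha}$ has Laplace transform $\exp(-\Gamma(1-\alpha)y^\alpha)$. Only its first term can be as large as the sum of the others. By Mecke's formula [15], both probabilities in (3) therefore equal
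$$
\int_0^\infty P(\Xi\le t^{-1/\alpha})\,dt=\mathrm E\,\Xi^{-\alpha}
=\frac1{\Gamma(\alpha)}\int_0^\infty y^{\alpha-1}e^{-\Gamma(1-\alpha)y^\alpha}dy=\frac{\sin\pi\alpha}{\pi\alpha}.
$$

List the feasible profiles in decreasing order of welfare as $a^1=a^*,a^2,\dots$. The first lemma describes the top of this list.

**Lemma 1.** *There are constants $y_n=n\omega+O(\log n)$ such that, for each fixed $k$,*
$$
(W(a^j)-y_n)_{j\le k}\ \Rightarrow\ (-\beta_c^{-1}\log\Gamma_j)_{j\le k}.
$$
*For $\beta>\beta_c$, the sequence $(e^{\beta(W(a^j)-y_n)})_j$, padded with zeros, converges in distribution in $\ell^1$ to $(\Gamma_j^{-\beta/\beta_c})_j$.*

*Proof:* Let $\sigma^2$ be the variance of $\nu$, and let $\varphi_n$ be the density of a sum of $n$ independent samples from $\nu$. Put $y_n=n\omega-\beta_c^{-1}\log(\beta_c\sigma\sqrt{2\pi n})$. By (1), the points $W(a)-y_n$ with $a\in A_\lambda$ have intensity
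$$
\beta_ce^{-\beta_cy}\cdot\sigma\sqrt{2\pi n}\,\varphi_n(y_n+y).
$$
For i.i.d. variables with a bounded density and finite variance, the density of the standardized sum converges uniformly to the normal density [16, §46]. Hence $\sigma\sqrt{2\pi n}\,\varphi_n(y_n+y)$ is uniformly bounded and tends to one for each $y$.

The $L$ utility vectors are i.i.d. On every half-line $[-R,\infty)$, the points thus converge to a Poisson process of intensity $\beta_ce^{-\beta_cy}$. This is the first claim. The points below $-R$ contribute $O(e^{-(\beta-\beta_c)R})$ in expectation to the sum of the weights $e^{\beta y}$, uniformly in $n$. Letting $R\to\infty$ gives the second claim. $\square$

In particular, $a^*\in G_\delta$ w.h.p. for every $\delta>0$, and the gap $\Delta_1$ has constant order. Under the condition $\epsilon<M^{-1/\Delta_1}$ of [1], the optimum is therefore endorsed with probability $e^{-\Omega(n^2)}$ per stage.

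The next lemma shows that a majority of the endorsements suffices.

**Lemma 2.** *Fix a game and $z\in(0,1)$. Suppose that the stages are i.i.d., that $a^*$ is endorsed with probability $\theta^*$, and that the other profiles together are endorsed with probability at most $z^2\theta^*$. Then*
$$
P(\bar a^t\ne a^*\text{ for some }t\ge K)\le e^{-(1-z)^2K\theta^*}.
$$

*Proof:* Let $X_t=C^t(a^*)-\sum_{a\ne a^*}C^t(a)$. If $X_t>0$, then $\bar a^t=a^*$. The increments are independent and satisfy
$$
\mathrm E\,z^{X_{t+1}-X_t}\le1-(1-z)\theta^*+(z^{-1}-1)z^2\theta^*=1-(1-z)^2\theta^*.
$$
Thus $z^{X_t}$ is a nonnegative supermartingale. The maximal inequality gives $P(\sup_{t\ge K}z^{X_t}\ge1)\le \mathrm E\,z^{X_K}\le e^{-(1-z)^2K\theta^*}$. $\square$

With many agents, a majority is also essentially necessary. Any fixed group of rivals will agree against a given profile in many coordinates.

**Lemma 3.** *For every $k$ there is $\delta_k>0$ with the following property. Let $S=\theta$, or let $S=C^t$ for a deterministic $t$. Then w.h.p. every plurality profile $a$ of $S$ that lies in $G_{\delta_k}$ satisfies*
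$$
S(a)\ge S(b^1)+\dots+S(b^k)\quad\text{for all distinct }b^1,\dots,b^k\ne a.
$$

*Proof:* The records $(u(a),S(a))$, $a\in A$, are exchangeable. Given the unordered set of records, their positions in $A$ form a uniformly random bijection. Condition on this set. By Chernoff's bound, we may assume that at most $2h^nL$ records are feasible. All other records have score zero.

Fix a record whose score is less than the sum of the $k$ largest other scores. Let $a$ be its position, and let $b^1,\dots,b^k$ be the positions of those $k$ rivals. We show that $a$ is a plurality profile with exponentially small probability.

Call agent $i$ *opposed* if $a_i=1$ and $b_i^1=\dots=b_i^k=2$. Choose $0<\eta<m^{-k-1}/2$ with $m^\eta h<1$, and put $r=\lfloor\eta n\rfloor$. For independent uniform positions, the number of opposed agents is binomial with mean $nm^{-k-1}$. Conditioning the positions to be distinct at most doubles probabilities for large $n$. So there are at least $r$ opposed agents, except with exponentially small probability. Let $I$ consist of the first $r$ of them.

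Let $Z$ be the set of profiles that agree outside $I$ with one of $a,b^1,\dots,b^k$. The probability that $Z$ contains any further feasible record is at most
$$
(k+1)m^r\cdot\frac{2h^nL}{L-k-1},
$$
which is exponentially small. Suppose that it contains none, and condition on its contents. For $i\in I$, define
$$
R_i=\sum_{b\notin Z:\,b_i=1}S(b)-\sum_{b\notin Z:\,b_i=2}S(b).
$$
Then $S_i(1)-S_i(2)=R_i+S(a)-\sum_jS(b^j)<R_i$. Hence $a$ can be a plurality profile only if $R_i>0$ for all $i\in I$.

Swapping actions $1$ and $2$ of an agent $i\in I$ maps $A\setminus Z$ to itself and preserves the uniform arrangement there. It negates $R_i$ and leaves $R_j$ unchanged for $j\ne i$. All $R_i$ are therefore positive with probability at most $2^{-r}$.

The three bounds sum to at most $e^{-cn}$ for large $n$, where $c>0$ depends only on $k$ and the model. By (2), a union bound over the records in $G_\delta$ costs a factor of at most $e^{\beta_c\delta n}$ in expectation. Take $\delta_k=c/(2\beta_c)$. $\square$

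These lemmas determine the behavior of SBC-PE with a constant parameter.

**Proposition 1.** *Run SBC-PE with a fixed $\epsilon=e^{-\beta}$, $\beta>0$. Under Assumption 1,*
$$
P(\tau<\infty)\to\Phi(\beta_c/\beta).
$$
*If $(\kappa-1)\log m>\beta(1-\omega)$, then $P(\tau\le L^\kappa)$ has the same limit.*

*Proof:* If $\tau<\infty$, then $a^*$ is almost surely a plurality profile of $\theta$. By Lemma 3, this w.h.p. requires $\sum_{j=2}^ke^{-\beta(W(a^*)-W(a^j))}\le1$. Lemma 1 gives
$$
\limsup_nP(\tau<\infty)\le P(\Sigma_k(\beta_c/\beta)\le1).
$$
Letting $k\to\infty$ and using (3) proves the upper bound.

For the lower bound, we may assume $\beta>\beta_c$. Take any $\kappa$ as in the statement. By Lemma 1, w.h.p. $\theta(a^*)=L^{-1}e^{-\beta(1-\omega)n+o(n)}$, so $L^\kappa\theta(a^*)$ is exponentially large. Also, $\sum_{a\ne a^*}\theta(a)/\theta(a^*)\Rightarrow\Sigma(\beta_c/\beta)$. Lemma 2 now gives
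$$
\liminf_nP(\tau\le L^\kappa)\ge P(\Sigma(\beta_c/\beta)<z^2).
$$
Let $z\uparrow1$ and apply (3). $\square$

We now turn to arbitrary message rules. Since $f_i\le1$, a rule that is steep everywhere makes the optimum too rare to observe. A rule that is not steep everywhere allows some utilities to be lowered at a small cost in $F$, and lower utility vectors are more plentiful. The next lemma makes this alternative precise. Its last step is a continuous version of Sperner's double counting of shadows.

**Lemma 4.** *Fix $\beta>0$ and $0<s<\min\{\beta_c,1-\lambda\}$. There is $c>0$ such that, for every $n$ and every message rule, some Borel set $\mathcal T\subseteq(\lambda,1]^n$ with $\nu^n(\mathcal T)\ge1-2e^{-cn}$ satisfies one of the following.*

*(a) $F(x)\le e^{-\beta(1-\omega-4s)n}$ for all $x\in\mathcal T$.*

*(b) For all $z\ge0$ and all integers $0\le j\le cn$,*
$$
\mu^n\{x:F(x)\ge e^{-\beta sj}z\}\ \ge\ e^{(\beta_c-s)sj}\,\mu^n\{x\in\mathcal T:F(x)\ge z\}. \tag{4}
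$$

*Proof:* Define $B_i=\{v\in(\lambda,1-s]:f_i(v)\ge e^{-\beta(1-s-v)}\}$.

Suppose first that $\sum_i\nu(B_i)\le sn$. Let $\mathcal T$ consist of the $x\in(\lambda,1]^n$ with $\sum_ix_i\le n(\omega+s)$ and $|\{i:x_i\in B_i\}|\le2sn$. Hoeffding's inequality gives $\nu^n(\mathcal T)\ge1-2e^{-2s^2n}$. Because $f_i\le1$, every $v\in(\lambda,1]$ satisfies
$$
\log f_i(v)\le-\beta(1-s-v)+\beta\,\mathbb I_{\{v\in B_i\}}.
$$
Summing over $i$ gives (a).

Suppose now that $\sum_i\nu(B_i)>sn$. Define
$$
D_i=\{v\in(\lambda,1-s]:f_i(v)\ge e^{-\beta s}f_i(v+s)\}.
$$
Take $v\in B_i$, and let $J\ge1$ be the largest integer with $v+Js\le1$. If none of $v,v+s,\dots,v+(J-1)s$ were in $D_i$, then
$$
f_i(v)<e^{-\beta Js}f_i(v+Js)\le e^{-\beta(1-s-v)},
$$
contradicting $v\in B_i$. So at most $1/s$ translates of $D_i$ cover $B_i$, and $\mathrm{Leb}(D_i)\ge s\,\mathrm{Leb}(B_i)$. Since $q$ varies by a factor of at most $e^{\beta_c}$ on $(\lambda,1]$,
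$$
H:=\sum_i\int_{D_i}q(v)\,dv\ \ge\ \frac{s^2e^{-\beta_c}}{p_1}\,n. \tag{5}
$$

Consider the weighted counts
$$
H^+(x)=\sum_i\frac{\mathbb I_{\{x_i\in D_i+s\}}}{p(x_i)},\qquad
H^-(x)=\sum_i\frac{\mathbb I_{\{x_i\in D_i\}}}{p(x_i)}.
$$
Their means under $\nu^n$ are $e^{\beta_cs}H$ and $H$, because $q(v+s)=e^{\beta_cs}q(v)$ on $D_i$. Choose $\zeta>0$ with
$$
\frac{e^{\beta_cs}-2\zeta}{1+2\zeta}\ge e^{(\beta_c-s)s}.
$$
Let $\mathcal T$ consist of the $x\in(\lambda,1]^n$ with $H^+(x)\ge(e^{\beta_cs}-\zeta)H$ and $H^-(x)\le(1+\zeta)H$. The summands lie in $[0,1/p_0]$, so (5) and Hoeffding's inequality give the required bound on $\nu^n(\mathcal T)$.

With $e_i$ denoting the $i$th unit vector, set
$$
E_0=\{x\in\mathcal T:F(x)\ge z\},\qquad
E_{j+1}=\bigcup_i\{x-se_i:\ x\in E_j,\ x_i\in D_i+s\}.
$$
By the definition of $D_i$, we have $F\ge e^{-\beta sj}z$ on $E_j$. Each move changes $H^\pm$ by at most $1/p_0$. For $j\le p_0\zeta H$, all points of $E_j$ therefore satisfy $H^+\ge(e^{\beta_cs}-2\zeta)H$ and $H^-\le(1+2\zeta)H$.

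The measure $\mu^n(dx)/p(x_i)$ is Lebesgue measure in coordinate $i$, so the shift by $-se_i$ preserves it. Summing over $i$ gives
$$
\int_{E_j}H^+\,d\mu^n\le\int_{E_{j+1}}H^-\,d\mu^n.
$$
Hence $\mu^n(E_{j+1})\ge e^{(\beta_c-s)s}\mu^n(E_j)$ whenever $j+1\le p_0\zeta H$. Iterating and using (5) proves (b) for a sufficiently small $c$. $\square$

In case (b), every profile with utility vector in $\mathcal T$ has strong rivals. Fix $k\ge2$. For $\theta(a)>0$, let $Y(a)$ be the sum of the $k-1$ largest values of $\theta$ on $A\setminus\{a\}$, divided by $\theta(a)$. Put
$$
Y=\min\{Y(a):u(a)\in\mathcal T,\ \theta(a)>0\},
$$
with $Y=\infty$ if there is no such profile.

**Lemma 5.** *In case (b) of Lemma 4, let $X=e^{-\beta s}\,\Sigma_k\big((\beta_c-s)/\beta\big)$. Then*
$$
P(Y\le y)\le P(X\le y)+o(1),
$$
*uniformly in $y<\infty$ and in the message rule.*

*Proof:* Write $x'\succ x$ if $(F(x'),x'_1)$ is lexicographically larger than $(F(x),x_1)$. Ties have measure zero. If no utility vector lies in $\mathcal T$, then $Y=\infty$. Otherwise, let $b^1$ be the profile whose vector is highest in $\mathcal T$, and set
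$$
E=\{x\in\mathcal T:x\succ u(b^1)\},\qquad t_1=\mu^n(E).
$$
Give every other profile $b$ the rank $\mu^n(E\cup\{x:x\succ u(b)\})$. List these profiles as $b^2,b^3,\dots$, with ranks $t_2<t_3<\cdots$.

By the probability integral transform, $t_1$ has the defective density $L(1-t)^{L-1}$ on $[0,\mu^n(\mathcal T)]$. Given $b^1$ and $u(b^1)$, the other vectors are i.i.d. with law $\mu^n(\cdot\mid E^c)$. Their ranks are thus i.i.d. uniform on $[t_1,1]$. It follows that $(t_1,\dots,t_L)$ has the law of the order statistics of $L$ uniform variables, restricted to the event that the smallest is at most $\mu^n(\mathcal T)$. For unrestricted uniform order statistics, $(t_l/t_1)_{l\le k}$ has the law of $(\Gamma_l/\Gamma_1)_{l\le k}$.

Fix $2\le l\le k$, and let $j$ be the least integer with $e^{(\beta_c-s)sj}t_1>t_l$. By the preceding paragraph, the event $j>cn$ has probability $o(1)$. Outside this event, (4) with $z=F(u(b^1))$ gives
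$$
\mu^n\{F\ge e^{-\beta sj}z\}\ \ge\ e^{(\beta_c-s)sj}t_1\ >\ t_l\ \ge\ \mu^n\{F>F(u(b^l))\}.
$$
Therefore $F(u(b^l))\ge e^{-\beta sj}z$. By the minimality of $j$,
$$
\theta(b^l)\ge e^{-\beta s}(t_1/t_l)^{\beta/(\beta_c-s)}\,\theta(b^1).
$$
Any $a$ with $u(a)\in\mathcal T$ has $\theta(a)\le\theta(b^1)$. Use $b^2,\dots,b^k$ as its rivals, replacing $a$ by $b^1$ if $a$ occurs among them. This gives $Y\ge e^{-\beta s}\sum_{l=2}^k(t_1/t_l)^{\beta/(\beta_c-s)}$, and the claim follows. $\square$

We can now match Proposition 1 over all message rules.

**Theorem 1 (Main Result).** *Let Assumption 1 hold, fix $\kappa>1$, and put $\alpha=(\kappa_c-1)/(\kappa-1)$. For Algorithm 1, with suprema taken over the message rules of Section 3:*

*(i) We have*
$$
\lim_{n\to\infty}\ \sup_fP(\tau\le|A|^\kappa)=\Phi(\alpha).
$$
*SBC-PE with a constant $\epsilon$ comes arbitrarily close to this limit.*

*(ii) Accepting near-optimal profiles does not change the limit:*
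$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_fP(\tau_\delta\le|A|^\kappa)=\Phi(\alpha).
$$

*(iii) For commitment at a single deterministic time, the quantity*
$$
\limsup_{n\to\infty}\ \sup_f\ \max_{K\le|A|^\kappa}P(\bar a^K=a^*)
$$
*is zero if $\kappa\le\kappa_c$. If $\kappa>\kappa_c$, it lies between $1-\pi^2\alpha^2/6$ and $1-\alpha^2/80$.*

*Proof:* Put $\rho=(\kappa-1)\log m=\beta_c(1-\omega)/\alpha$. Proposition 1 applies to every $\beta<\beta_c/\alpha$. Letting $\beta\uparrow\beta_c/\alpha$ gives all three lower bounds, since $\Phi$ is continuous, $a^*\in G_\delta$ w.h.p., and $\Phi(\alpha)\ge1-\pi^2\alpha^2/6$.

For the upper bounds, fix $k\ge2$ and a small $s>0$. Apply Lemma 4 with
$$
\beta=\frac{\rho}{1-\omega-5s}.
$$
As $s\downarrow0$, we have $(\beta_c-s)/\beta\to\alpha$ and $\beta s\to0$. The variable $X$ of Lemma 5 then converges almost surely to $\Sigma_k(\alpha)$.

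Choose $0<\delta\le\delta_k$ with $\beta_c\delta<\min\{c,\beta s\}$. By (2), w.h.p. every profile in $G_\delta$ has its utility vector in $\mathcal T$. For each $K\le L^\kappa$, we also have w.h.p.
$$
\bar a^K\in G_\delta\ \Longrightarrow\ C^K(\bar a^K)\ge1. \tag{6}
$$
Indeed, a zero count would force $C^K\equiv0$ by Lemma 3. Then $\bar a^K=(1,\dots,1)$, which is feasible only with probability $h^n$.

*Rules in case (a).* Here $F\le e^{-(\rho+\beta s)n}$ on $\mathcal T$. Consider the profiles of $G_\delta$ with vectors in $\mathcal T$. Their expected total number of endorsements by time $K$ is at most
$$
e^{\beta_c\delta n}L^{\kappa-1}e^{-(\rho+\beta s)n}=e^{(\beta_c\delta-\beta s)n}\to0.
$$
By (6), $P(\bar a^K\in G_\delta)\to0$. All probabilities in the theorem thus vanish uniformly over these rules.

*Rules in case (b), parts (i) and (ii).* Suppose that $\tau_\delta\le L^\kappa$, and discard the exceptional events above and in Lemma 3. By (6) with $K=\lfloor L^\kappa\rfloor$, we have $\theta\not\equiv0$. Some $a\in G_\delta$ equals $\bar a^t$ infinitely often, so it is a plurality profile of $\theta$. Lemma 3 gives $\theta(a)>0$ and $Y(a)\le1$. Hence $Y\le1$, and Lemma 5 yields
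$$
\limsup_n\sup_fP(\tau_\delta\le L^\kappa)\le P(X\le1).
$$
Let $\delta\downarrow0$, then $s\downarrow0$ using Fatou's lemma, and finally $k\to\infty$. The bound becomes $P(\Sigma(\alpha)\le1)=\Phi(\alpha)$. This proves (ii), and (i) follows because $a^*\in G_\delta$ w.h.p.

*Rules in case (b), part (iii).* Consider $a^*$ and the $k-1$ other profiles with the largest $\theta$. By (6) and Lemma 3, success w.h.p. requires that their total count is positive and that $a^*$ holds at least half of it. Given the game and this total, $C^K(a^*)$ is binomial with success probability $1/(1+Y(a^*))$, or is zero if $\theta(a^*)=0$. Markov's inequality and Lemma 5 give
$$
P(\bar a^K=a^*)\le\mathrm E\min\Big\{1,\frac2{1+Y}\Big\}+o(1)\le\mathrm E\min\Big\{1,\frac2{1+X}\Big\}+o(1).
$$
As $s\downarrow0$ and then $k\to\infty$, the last expectation tends to $\mathrm E\min\{1,2/(1+\Sigma(\alpha))\}$. This is zero for $\alpha\ge1$.

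For $\alpha<1$, the event $\Gamma_1/\Gamma_3\ge(3/4)^\alpha$ has probability $(1-(3/4)^\alpha)^2\ge\alpha^2/16$. On this event $\Sigma(\alpha)\ge3/2$, so the integrand is at most $4/5$. The expectation is therefore at most $1-\alpha^2/80$. $\square$

*Remark 1.* The tuning in [1] lets $\epsilon$ depend on the realized $M$ and $\Delta_1$. Such tuning does not lift SBC-PE above the limit in (i). Let $\epsilon$ be any measurable function of the unordered utility vectors. The records remain exchangeable, so Lemma 3 and (6) still hold. Fix $\beta>\beta_c/\alpha$. When $\epsilon\le e^{-\beta}$, w.h.p. the optimum is not endorsed within $L^\kappa$ stages. When $\epsilon>e^{-\beta}$, we have $\theta(a^j)/\theta(a^*)\ge e^{-\beta(W(a^*)-W(a^j))}$, and the proof of Proposition 1 gives the bound $\Phi(\beta_c/\beta)$. Now let $\beta\downarrow\beta_c/\alpha$.

Even when the optimum lacks a majority, the counters favor it over every other leading profile on average across agents. A second pass multiplies these small advantages.

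**Theorem 2 (Two Passes).** *Let Assumption 1 hold, fix $\kappa>\kappa_c$, and define $\alpha$ as in Theorem 1. Run Algorithm 2 with $K=\lfloor|A|^\kappa/2\rfloor$ stages per pass and $\epsilon=e^{-\beta}$, for any fixed $\beta\in(\beta_c,\beta_c/\alpha)$. Then the agents commit to $a^*$ with probability tending to one as $n\to\infty$.*

*Proof:* Put $V_j=\theta(a^j)/\sum_a\theta(a)$ and fix $\eta>0$. By Lemma 1, there is $\gamma\in(0,1)$ such that $V_1-V_2\ge\gamma$ with probability at least $1-\eta$ for large $n$. Set $\chi=\frac12\log(1+\gamma/2)$, and take $0<\delta\le\chi/16$ so small that
$$
1-\frac{3\delta}{\gamma}>\max\Big\{e^{-\chi},\ \frac{1+2m\delta}{1+\chi/8}\Big\}. \tag{7}
$$
By Lemma 1 again, there is $k\ge2$ such that $\sum_{j>k}V_j\le\delta$ with probability at least $1-\eta$ for large $n$. As in Proposition 1, $K\theta(a^*)$ is exponentially large w.h.p. Condition on an unordered set of utility vectors with these three properties. Their positions remain uniformly random. Since $\eta$ is arbitrary, it suffices to prove success w.h.p. under this conditioning.

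*The first pass.* For $g\in A_i$, define
$$
\phi_i(g)=2\delta+\sum_{j\le k}V_j\,\mathbb I_{\{a_i^j=g\}}.
$$
W.h.p. the first pass produces exponentially many endorsements. Given the game and their number, they are independent samples from $V$. By Hoeffding's inequality, w.h.p. every $\psi_i(g)$ is within $\delta$ of the corresponding marginal of $V$. Then $\phi_i-3\delta\le\psi_i\le\phi_i$ for all $i$.

Write $\psi(a)=\prod_i\psi_i(a_i)$ and $\phi(a)=\prod_i\phi_i(a_i)$. Since $\phi_i(a_i^*)\ge\gamma$,
$$
\psi(a)\le\phi(a)\ \text{ for all }a,\qquad \psi(a^*)\ge(1-3\delta/\gamma)^n\phi(a^*). \tag{8}
$$

*The leading profiles.* Up to $o(1)$ in total variation, $a^1,\dots,a^k$ are independent and uniform. In that model, the terms $\log\phi_i(a_i^j)$ are i.i.d. over $i$ and lie in $[\log2\delta,\log2]$. Let $\ell_j$ be their mean. Then w.h.p. $\phi(a^j)=e^{n\ell_j+o(n)}$ for all $j\le k$.

For $2\le j\le k$, put $U=2\delta+\sum_{l\le k,\,l\ne1,j}V_l\xi_l$, where the $\xi_l$ are independent Bernoulli variables of mean $1/m$. Separating the cases $a_i^1=a_i^j$ and $a_i^1\ne a_i^j$, and using $U+V_j\le2$, gives
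$$
\ell_1-\ell_j=\Big(1-\frac1m\Big)\mathrm E\log\frac{U+V_1}{U+V_j}\ge\chi. \tag{9}
$$
We also claim that
$$
e^{\ell_1}\ge\frac{1+\chi/8}{m}. \tag{10}
$$
If $V_1>3/4$, this follows from $e^{\ell_1}\ge V_1$. Otherwise, observe that
$$
\sum_{j\le k}\frac{V_j}{\phi_i(a_i^j)}=\sum_{g\in A_i}\frac{\phi_i(g)-2\delta}{\phi_i(g)}\le m.
$$
Taking expectations and applying Jensen's inequality and (9) gives
$$
m\ge\sum_{j\le k}V_je^{-\ell_j}\ge e^{-\ell_1}\big(1-\delta+\chi(\tfrac14-\delta)\big)\ge e^{-\ell_1}(1+\chi/8),
$$
which proves (10).

*The remaining profiles.* Given $a^1,\dots,a^k$, the function $\phi$ is fixed, and each later $a^j$ is uniform on the other $L-k$ profiles. Thus
$$
\mathrm E\sum_{j>k}V_j\phi(a^j)\le\frac{\sum_a\phi(a)}{L-k}\le\frac{(1+2m\delta)^n}{L-k}.
$$
Markov's inequality and (8)–(10) now show that w.h.p.
$$
\frac{\sum_{j\ge2}V_j\psi(a^j)}{V_1\psi(a^*)}\le e^{o(n)}\Big(1-\frac{3\delta}\gamma\Big)^{-n}\Big[e^{-\chi n}+\Big(\frac{1+2m\delta}{1+\chi/8}\Big)^n\Big].
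$$
The right side tends to zero by (7). Moreover, (7), (8) and (10) give $\psi(a^*)\ge1/L$ w.h.p.

In the second pass, profile $a$ is endorsed with probability $L\psi(a)\theta(a)$. So $a^*$ is endorsed with probability at least $\theta(a^*)$ and carries a $1-o(1)$ share of the total endorsement probability. Lemma 2 with $z=1/2$ completes the proof. $\square$

## 5. Numerical Example

For uniform utilities, $b=(1-\lambda)\beta_c$ is the positive solution of
$$
\log\frac{b}{1-e^{-b}}-1+\frac{b}{e^b-1}=\log\big(m(1-\lambda)\big),
$$
and $\kappa_c=1+\big(1-b/(e^b-1)\big)/\log m$.

The values $m=2$ and $\lambda=0.2$ used in [1] give $\beta_c\approx4.93$, $\omega\approx0.813$ and $\kappa_c\approx2.33$. By Proposition 1, a constant $\epsilon$ has a positive limiting chance of settling on the optimum exactly when $\epsilon<e^{-\beta_c}\approx0.0072$.

The table evaluates Theorems 1 and 2. Its entries are limits as $n\to\infty$ and need not be accurate for ten agents.

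| Exponent $\kappa$ | 3 | 4 | 10 | 18 |
|---|---|---|---|---|
| Best one-pass settling probability | 0.42 | 0.71 | 0.96 | 0.99 |
| Corresponding $\log(1/\epsilon)$, approached from below | 7.4 | 11.1 | 33.4 | 63.0 |
| Two-pass success probability | 1 | 1 | 1 | 1 |

## 6. Discussion & Conclusion

On random games satisfying Assumption 1, SBC-PE reaches any fixed success probability below one in a number of stages polynomial in $|A|$. Theorem 1 gives the exact exponent for settling and shows that no other message rule in our class improves it. As the limiting failure probability $\eta$ decreases, the required exponent grows as $\Theta(\eta^{-1/2})$, also for commitment at a single deterministic time. With two passes, any exponent above $\kappa_c$ gives vanishing failure probability.

The converse relies on independent utilities, uniform exploration, memoryless time-invariant messages that respect the threshold, and commitment to the largest counter. It does not apply, for example, to agents who enumerate $A$ in an agreed order and transmit the digits of their utilities. We have not proved a converse for two passes, and we leave open whether further passes lower the exponent $\kappa_c$.

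## References

[1] S. T. Kiremitci, A. S. Donmez, and M. O. Sayin, "Achieving Pareto optimality in games via single-bit feedback," arXiv:2509.25921, 2025.

[2] J. R. Marden, H. P. Young, and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM J. Control Optim.*, vol. 52, 2014.

[3] A. Menon and J. S. Baras, "A distributed learning algorithm with bit-valued communications for multi-agent welfare optimization," in *Proc. IEEE CDC*, 2013.

[4] S. T. Kiremitci, A. S. Donmez, and M. O. Sayin, "Decentralized optimal equilibrium learning in stochastic games via single-bit feedback," arXiv:2602.12830, 2026.

[5] S. T. Kiremitci and M. O. Sayin, "Decentralized optimal equilibrium learning over dynamic networks," arXiv:2609.17601, 2026.

[6] M. Quattropani and M. Scarsini, "Efficiency of equilibria in games with random payoffs," arXiv:2007.08518, 2020.

[7] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, vol. 24, 1981.

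[8] D. Ruelle, "A mathematical reformulation of Derrida's REM and GREM," *Commun. Math. Phys.*, vol. 108, 1987.

[9] A. Bovier, *Statistical Mechanics of Disordered Systems*, Cambridge University Press, 2006.

[10] J. Pitman and M. Yor, "The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator," *Ann. Probab.*, vol. 25, 1997.

[11] H. P. Keeler and B. Błaszczyszyn, "SINR in wireless networks and the two-parameter Poisson–Dirichlet process," *IEEE Wireless Commun. Lett.*, vol. 3, 2014.

[12] P. Ruján, "Finite temperature error-correcting codes," *Phys. Rev. Lett.*, vol. 70, 1993.

[13] M. Mézard and A. Montanari, *Information, Physics, and Computation*, Oxford University Press, 2009, ch. 6.

[14] H. Mühlenbein and G. Paaß, "From recombination of genes to the estimation of distributions I. Binary parameters," in *Proc. PPSN IV*, 1996.

[15] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

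[16] B. V. Gnedenko and A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley, 1954.
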